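# Combining Negative Controls and Replicates When Both Are Imperfect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unwanted variation in gene expression data is often removed by RUV-III, a method that combines replicate assays with negative control genes. Its theory assumes that replicates share all of their biology and that controls carry none. We ask how far each ingredient can make up for flaws in the other. RUV-III can be inconsistent for every choice of the number of factors, even with perfect controls. If that number is overestimated, it erases a biological factor once the product of the two flaws is much larger than $m^{-1/2}$, where $m$ is the number of assays. We propose to repair the replicate contrasts, by the smallest change that makes two estimates of the unwanted factors agree. The resulting estimator can be consistent when neither flaw vanishes. Its squared error is governed by the product of the flaw in the replicates and the uncertainty left by the controls, and a matching lower bound shows that its rate is minimax. Consequences for pseudo-replicates of pseudo-samples are also given.

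## 1 Introduction

### 1.1 Background and earlier work

Replicates and negative controls give two views of unwanted variation. Differences between replicates show which genes it affects, and control genes show which assays it affects. RUV-III (Molania et al. 2019) combines the two views. Jiang, Gagnon-Bartsch and Speed (2023), hereafter JGS, proved that it recovers the unwanted variation whenever the fitted number of factors is at least the true number. They recommend fitting as many factors as is feasible.

Their theory requires both ingredients to be exact, and in practice neither is. Housekeeping genes respond to some biology. Pseudo-replicates (Molania et al. 2023) are built from different patients, who share only the biology recorded in their labels. A natural reason for using two imperfect devices is the hope that one will cover for the other. Does it, and how accurate can any combination of the two be?

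Jacob et al. (2016) studied the effect of poor controls empirically. Wang et al. (2017) developed theory for an observed factor of interest, assuming valid controls or sparse effects. Gerard and Stephens (2021) cast removal of unwanted variation as completion of a missing block. Perturbation bounds for that problem (Cai et al. 2016) are proportional to the departure from the model, so they do not vanish when the departure is fixed. Multiply robust negative control methods in causal inference (Shi et al. 2020) protect against wrong working models, while assuming that the controls themselves are valid.

Two older ideas are relevant. First, an adaptive filter cancels the wanted signal when that signal leaks into both its reference channel and its training data (Cox 1973; Widrow et al. 1975). Our Theorem 1 establishes this effect for RUV-III, uniformly in the fitted dimension. Second, latent factors can be separated through a change in their variances between two groups (Pham and Cardoso 2001; Rigobon 2003; Abid et al. 2018). Recently Gu et al. (2026) obtained sharp bounds for separating shared from group-specific factors. They require the loading spaces of the groups to intersect only in the shared space, which fails for contaminated controls. We know of no earlier minimax result in which both replicates and controls are imperfect.

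### 1.2 Overview of the problem and our contribution

With $m$ assays and $n$ genes, the model is
$$Y=1_m\mu+\Theta+W\alpha+\epsilon .$$
Here $\Theta$ is the fixed, unknown biology, $W$ is a fixed, unknown $m\times k_0$ matrix with $k_0\ge1$, and $\alpha$ and $\epsilon$ are random. The columns of $\Theta$ and $W$ sum to zero. We center the columns of $Y$ and keep the same symbol, so that $Y=\Theta+W\alpha+\bar\epsilon$, where $\bar\epsilon$ is the centered noise. The subscript c selects the $n_{\rm c}$ control genes.

The replicates enter through an orthogonal projection $P$ of rank $d$, with $P1_m=0$. For genuine replicates, $P$ subtracts the mean of each replicate set. For a matrix $H$ with $m$ rows, define
$$\hat W_{\rm c}(H)=Y_{\rm c}Y_{\rm c}'H(H'Y_{\rm c}Y_{\rm c}'H)^{-1},\qquad \hat W_{\rm a}(H)=YY'H(H'YY'H)^{-1}.$$
The first uses the controls and the second uses all genes. Let $U_{(k)}$ hold the leading $k$ eigenvectors of $PYY'P$. The RUV-III estimate of $W\alpha$ is
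$$\hat A_{(k)}=\hat W_{\rm c}(U_{(k)})\,U_{(k)}'Y.\tag{1}$$
Following JGS, we judge an estimate $\hat A$ by $q(\hat A)=\|\hat A-W\alpha\|/\|W\alpha\|$, where $\|\cdot\|$ is the spectral norm. We write $|\cdot|$ for the length of a vector, and order symmetric matrices by positive semidefiniteness.

Let $\mathcal Z$ be the column space of $\Theta$, and put
$$S=\Theta\Theta'/(mn),\qquad S_{\rm c}=\Theta_{\rm c}\Theta_{\rm c}'/(mn_{\rm c}).$$
Fix a constant $L\ge4$, and let $m\to\infty$. Throughout, the design satisfies

(I) $2m\le n_{\rm c}\le m^2$, $\ 2n_{\rm c}\le n\le Ln_{\rm c}$, and $1\le d\le(1-1/L)m$.

**Definition 1.** For $\delta,\Delta,\omega\in[0,1]$, the class $\mathcal F(\delta,\Delta,\omega)$ consists of the models with the following properties.

(II) The columns $\alpha_j$ and the entries $\epsilon_{ij}$ are independent with mean zero, ${\rm E}|\alpha_j|^4\le L$ and ${\rm E}\epsilon_{ij}^4\le L$. The average of ${\rm Var}(\alpha_j)$ over all genes is $I_{k_0}$. Its average over the controls is $\Sigma_{\rm c}\ge L^{-1}I$.

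(III) $W'W\le LmI$, $\ W'PW\ge(m/L)I$, and ${\rm tr}(S)\le L$.

(IV) $|Pz|\le\delta|z|$ for every $z\in\mathcal Z$.

(V) $S_{\rm c}\le(1-\Delta)\lambda_{\min}(\Sigma_{\rm c})\,S$.

(VI) Every nonzero eigenvalue of $S$ is at least $\omega$.

Thus $\delta$ measures how much biology leaks into the replicate differences, and $\Delta$ measures how depleted of biology the controls are. JGS assume $\delta=0$ and $\Delta=1$. If $\Sigma_{\rm c}=I$ and a fraction $f$ of the controls behave like typical genes, the rest being valid, then $\Delta=1-f$. No bound is imposed on the rank of $\Theta$, and (VI) is empty when $\omega=0$.

Our main result is that, for $\delta\le1/(4L)$, the minimax order of $q^2$ over this class is
$$\mathcal R=\frac1m+\min\Big\{\delta^2,\ \delta\zeta,\ \frac{\zeta^2}{\omega}\Big\},\qquad \zeta=\frac1{\Delta\sqrt{n_{\rm c}}}.\tag{2}$$
Terms with a zero denominator are dropped from the minimum. One estimator attains this rate without knowing $\delta$, $\Delta$, $\omega$, $k_0$ or the rank of $\Theta$.

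Section 2 shows how RUV-III falls short of (2). Section 3 presents the repair and the lower bound, and Section 4 treats pseudo-replicates. All proofs are in Section 5.

## 2 Asymptotic analysis when the replicates are used as given

### 2.1 Overestimating $k_0$

Suppose that $\Theta=\Theta_0+z\beta$. The part $\Theta_0$ is arbitrary subject to $P\Theta_0=0$ and $\Theta_{0{\rm c}}=0$, so it obeys the assumptions of JGS. The single factor $z\beta$ violates both of them:
$$|z|^2=m,\quad |Pz|=\delta\sqrt m,\quad |\beta|^2=n,\quad |\beta_{\rm c}|^2=\kappa^2n_{\rm c},\quad 0\le\kappa\le1.$$

**Theorem 1.** Let $k_0$ be fixed, let $\alpha$ and $\epsilon$ have independent standard normal entries, and let $W$ satisfy the bounds in (III). Put $\psi=\delta\kappa\sqrt m$.

(i) If $\delta\le1/(4L)$, then
$$\max_{k_0\le k\le d}q(\hat A_{(k)})=O_{\rm P}(m^{-1/2}+\delta+\kappa+\psi).$$

(ii) Suppose that $\psi\to\infty$, and that the distance from $Pz$ to the column space of $PW$ is at least $|Pz|/L$. Then
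$$\max_{k_0<k\le d}\frac{\|\hat A_{(k)}-W\alpha-z\beta\|}{\|z\beta\|}=O_{\rm P}(1/\psi).$$

For small flaws, the threshold is therefore $\delta\kappa\asymp m^{-1/2}$. Above it, a single superfluous factor is enough to remove essentially all of $z\beta$. This happens, for example, when $\delta=\kappa=m^{-1/5}$, although both flaws then tend to zero. With fixed flaws, enlarging the study moves it further above the threshold.

### 2.2 Any choice of $k$

One might hope that a careful choice of $k$, or some shrinkage, would solve the problem. The next result rules this out.

**Proposition 1.** For $0<\delta\le1/(4L)$ there are models in $\mathcal F(\delta,1,1)$ under which the following holds with probability tending to one. Every matrix $\hat A$ whose rows lie in the row space of $PY$ has $q(\hat A)\ge\delta/2$.

This covers (1) with any data-dependent $k$, as well as ridge versions of (1). The controls in these models are perfect. To do better, one must change the contrasts themselves.

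## 3 Asymptotic analysis when the replicates are repaired

### 3.1 The estimator and its error

If the columns of $H$ are orthogonal to the biology, then $\hat W_{\rm c}(H)$ and $\hat W_{\rm a}(H)$ estimate the same matrix. If they are not, biology enters the two estimates with different weights. This suggests the following procedure, with a tolerance $\tau$.

1. Let $\hat k$ be the number of eigenvalues of $PYY'P/(mn)$ above $1/(2L)$, and put $U=U_{(\hat k)}$.
2. Let $\tilde U$ minimize $\|H-U\|$ subject to $\|\hat W_{\rm c}(H)-\hat W_{\rm a}(H)\|\le\tau$.
3. Put $\tilde A=\hat W_{\rm c}(\tilde U)\,\tilde U'Y$.

We set $\tilde A=0$ if $\hat k=0$ or no minimizer exists. When the two estimates already agree at $U$, the output is ordinary RUV-III.

The reason for a product in (2) is easiest to see when $\Sigma_{\rm c}=I$. Let $h$ be a repaired contrast. Agreement forces $|(S-S_{\rm c})h|=O(n_{\rm c}^{-1/2})$. Closeness to $U$ forces the component of $h$ in $\mathcal Z$ to be $O(\delta)$. Hence
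$$\Delta\,h'Sh\le h'(S-S_{\rm c})h=O(\delta\,n_{\rm c}^{-1/2}).$$
The controls supply one factor and the replicates supply the other. Step 2 resembles the residual method for inverse problems, with (IV) playing the part of a source condition (Engl et al. 1996).

**Theorem 2.** For each $\eta\in(0,1)$ there are constants $C_1,C,m_0$, depending only on $L$ and $\eta$, with the following property. Take $\tau=C_1/\sqrt{n_{\rm c}}$ and $m\ge m_0$. Then for all $\delta\le1/(4L)$, all $\Delta$ and $\omega$, and every model in $\mathcal F(\delta,\Delta,\omega)$,
$$\Pr\{q(\tilde A)^2\le C\mathcal R\}\ge1-\eta.$$

In the models of Proposition 1 with fixed $\delta$, the error of $\tilde A$ is thus of order $m^{-1/2}$, while RUV-III is inconsistent for every $k$.

Suppose that the $\alpha_j$ have a common covariance, as in JGS. Then the constraint in Step 2 may be replaced by
$$\big\|\{YY'/(mn)-Y_{\rm c}Y_{\rm c}'/(mn_{\rm c})\}H\big\|\le\tau,$$
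which gives a single convex program. In general, polynomially many convex programs suffice for fixed $L$. Both claims are verified after the proof of Theorem 2.

### 3.2 A matching lower bound

**Theorem 3.** There are constants $c>0$ and $m_0$, depending only on $L$, with the following property. For $m\ge m_0$, all $\delta\le1/(4L)$, all $\Delta$ and $\omega$, and every estimator $\hat A$,
$$\sup_{\mathcal F(\delta,\Delta,\omega)}\Pr\{q(\hat A)^2\ge c\mathcal R\}\ge1/10.$$
The estimator may depend on $\delta$, $\Delta$ and $\omega$.

The hardest cases have about $\delta/\zeta$ weak biological factors, each leaning slightly towards $W$. With fewer factors, the controls resolve them. With more, each is so weak that the replicates already bound the harm.

Theorems 2 and 3 give the following, by direct evaluation of (2).

**Corollary 1.** Let $\delta\le1/(4L)$.

(i) Uniformly consistent estimation of $W\alpha$ is possible if and only if $\min(\delta,\zeta)\to0$.

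(ii) If $n_{\rm c}\asymp m^2$ and $\Delta$ is bounded away from zero, the minimax order of $q$ is $m^{-1/2}$, the same as with exact replicates and controls.

(iii) If $n_{\rm c}\asymp m$ and $\delta,\Delta>0$ are fixed, the minimax order of $q$ is $m^{-1/4}$ for $\omega=0$, and $m^{-1/2}$ for fixed $\omega>0$.

Part (i) is the precise sense in which the combination is doubly robust. It holds with a fixed leak and with 99% of the controls invalid. Part (ii) covers the scaling $n_{\rm c}=m^2/8$ of the main simulation in JGS.

**Note.** We take the unwanted factors to have strength of order $m$, whereas JGS allow any diverging strength. Like them, we rely on $\alpha$ having mean zero whatever the biology. The bound $1/(4L)$ and the tuning constants have not been optimized, and we report no numerical experiments.

## 4 Consequences for pseudo-replicates of pseudo-samples

Split the assays into disjoint pseudo-samples of $b\ge2$ assays each, with averaging matrix $A_{\rm a}$, so that $bA_{\rm a}A_{\rm a}'=I$. Group these into pseudo-replicate sets of size at least two, and let $P_{\rm r}$ subtract the mean of each set. Then
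$$P=bA_{\rm a}'P_{\rm r}A_{\rm a}$$
is an orthogonal projection whose rank satisfies $m/(2b)\le d\le m/b$. Multiplication by $\sqrt b\,A_{\rm a}'$ carries the leading eigenvectors used by the pseudo-replicate method to those of $PYY'P$. On the original assays, that method is therefore exactly (1).

Consider a biological factor that was not used in forming the groups. Take its scores to be i.i.d. normal and independent of the design, and then center and scale them. If $b$ is bounded, as JGS assume, then $\delta^2=(d/m)\{1+o_{\rm P}(1)\}$ stays away from zero. The distance condition of Theorem 1(ii) also holds with probability tending to one, because $PW$ occupies only $k_0$ of the $d$ dimensions. Conditioning on the scores gives the following.

**Corollary 2.** In this setting, under the assumptions on $W$, $\alpha$ and $\epsilon$ in Theorem 1, RUV-III with any $k>k_0$ asymptotically erases the unlabelled factor whenever $m\kappa^2\to\infty$.

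A fraction $f\gg1/m$ of invalid controls is enough, since then $\kappa^2=f$. Meanwhile $\Theta_0$ passes through the adjustment unchanged. So a check that the labelled biology has been preserved cannot reveal the loss. Theorem 5 of JGS excludes this situation by assuming that pseudo-replicates share all of their biology. Theorem 2 above applies to it whenever the remaining conditions of Definition 1 hold and $b$ is a large enough constant.

## 5 Appendix: Proofs

We write $\sigma_r$ for the $r$th largest singular value and $^+$ for the Moore–Penrose inverse. Two random matrix facts are used.

- All singular values of an $a\times b$ standard normal matrix, $a\le b$, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).
- An $m\times n$ matrix, $m\le n$, whose entries are independent and centered with fourth moments at most $L$, has expected norm at most $C(L)\sqrt n$ (Latała 2005).

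### Proof of Theorem 1

The estimate (1) depends only on $PY$ and $Y_{\rm c}$, so we may take $\Theta_0=0$.

Let $Q$ be an orthonormal basis of the range of $P$. Let $V$ have $n_{\rm c}-k_0-1$ orthonormal columns orthogonal to the rows of $\alpha_{\rm c}$ and to $\beta_{\rm c}$. Given $\alpha$, the matrix $Q'Y_{\rm c}V=Q'\epsilon_{\rm c}V$ is standard normal. Since $d\le n_{\rm c}/2$, with probability tending to one,
$$\sigma_k(U_{(k)}'Y_{\rm c})\ge\sigma_d(Q'Y_{\rm c})\ge\sqrt{n_{\rm c}}/4\quad\text{for all }k\le d.\tag{3}$$

Consider any decomposition $Y=FG+N$, where $F$ has $r$ columns and $G_{\rm c}$ has rank $r$. For $k\ge r$, Weyl's inequality gives
$$\sigma_r(U_{(k)}'F)\|G\|\ge\sigma_r(U_{(r)}'FG)\ge\sigma_r(PY)-\|PN\|\ge\sigma_r(PF)\sigma_r(G)-2\|PN\|.\tag{4}$$
Suppose that the right side is positive. Write $U=U_{(k)}$, $J=F(U'F)^+U'$, $a=\|F\|/\sigma_r(U'F)$ and $T=G_{\rm c}^+G$. We have $\hat A_{(k)}=Y_{\rm c}(U'Y_{\rm c})^+U'Y$, $\ JF=F$ and $J\hat A_{(k)}=JY$. Therefore
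$$\hat A_{(k)}-FG=JN+(I-J)N_{\rm c}(U'Y_{\rm c})^+U'Y.$$
Also $U'Y=U'Y_{\rm c}T+U'(N-N_{\rm c}T)$. Together with (3), this yields
$$\|\hat A_{(k)}-FG\|\le a\|PN\|+(1+a)\|N_{\rm c}\|\Big\{\|T\|+\frac{4(\|PN\|+\|PN_{\rm c}\|\|T\|)}{\sqrt{n_{\rm c}}}\Big\}.\tag{5}$$

For (i), take $F=W$, $G=\alpha$ and $N=z\beta+\bar\epsilon$. The right side of (4) is at least $\sqrt{mn}\{L^{-1/2}-2\delta-o_{\rm P}(1)\}$, so $a=O_{\rm P}(1)$ uniformly in $k$. Moreover $\|T\|=O_{\rm P}(1)$ by (I), and
$$\|PN\|=O_{\rm P}\{\sqrt n(1+\delta\sqrt m)\},\quad \|N_{\rm c}\|=O_{\rm P}\{\sqrt n(1+\kappa\sqrt m)\},\quad \|PN_{\rm c}\|=O_{\rm P}\{\sqrt n(1+\psi)\}.$$
Since $\psi\le\delta\sqrt m$, the bound (5) is $O_{\rm P}\{\sqrt n(1+\delta\sqrt m)(1+\kappa\sqrt m)\}$. Dividing by $\|W\alpha\|\asymp\sqrt{mn}$ proves (i).

For (ii), take $F=(W\ z)$, let $G$ stack $\alpha$ on $\beta$, and put $N=\bar\epsilon$. For $x=(x_1',x_2)'$ we have both
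$$|PFx|\ge\delta\sqrt m\,|x_2|/L\qquad\text{and}\qquad|PFx|\ge\sqrt{m/L}\,|x_1|-\delta\sqrt m\,|x_2|.$$
Hence $\sigma_r(PF)\ge c\delta\sqrt m$ for some $c=c(L)>0$. Now $GG'/n\to I$ in probability, and $\delta\sqrt m\ge\psi\to\infty$. So (4) gives $a=O_{\rm P}(1/\delta)$, uniformly in $k>k_0$.

If the last row of $G_{\rm c}$ is divided by $\kappa$, its Gram matrix divided by $n_{\rm c}$ tends to $I$. Hence $\|T\|=O_{\rm P}(1/\kappa)$. The bound (5) is then $O_{\rm P}\{\sqrt n/(\delta\kappa)\}$, and $\|z\beta\|=\sqrt{mn}$. This proves (ii). ∎

### Proof of Proposition 1

Choose unit vectors $w$ and $z_0$ with $Pw=w$, $Pz_0=0$ and $1_m'z_0=0$. Choose $\beta$ with $\beta_{\rm c}=0$ and $|\beta|^2=n$. Put
$$W=\sqrt m\,w,\qquad \Theta=\sqrt m\,(z_0+\delta w)\beta,$$
with standard normal $\alpha$ and $\epsilon$. This model is in $\mathcal F(\delta,1,1)$, and $PY=\sqrt m\,w(\alpha+\delta\beta)+P\epsilon$.

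Let $x$ and $y$ be the projections of $\alpha'$ and $\beta'$ onto the null space of $P\epsilon$. That space is uniformly distributed, has dimension $n-d\ge3n/4$, and is independent of $\alpha$. So the Gram matrix of $x$ and $y$, divided by $n-d$, tends in probability to $I_2$.

Let $v$ be a unit vector in their span that is orthogonal to $x+\delta y$. Then $PYv=0$, and
$$|\alpha v|=\delta|\beta v|=\delta\sqrt{(n-d)/(1+\delta^2)}\,\{1+o_{\rm P}(1)\}.$$
Any $\hat A$ as in the proposition has $\hat Av=0$. Thus $q(\hat A)\ge|\alpha v|/|\alpha|$, which exceeds $\delta/2$ with probability tending to one. ∎

### Proof of Theorem 2

Put $\nu=n_{\rm c}^{-1/2}$ and $\bar W=W/\sqrt m$. Here $O(x)$ denotes a term of norm at most $Cx$, with $C$ depending only on $L$ and $\eta$. Condition (II) gives $k_0\le\sqrt L$ and $\|\Sigma_{\rm c}\|\le\sqrt L$, so that $S_{\rm c}\le\sqrt L\,S$. Define
$$\hat\Omega=\frac{YY'}{mn},\quad\hat\Omega_{\rm c}=\frac{Y_{\rm c}Y_{\rm c}'}{mn_{\rm c}},\quad\Omega=\bar W\bar W'+S,\quad\Omega_{\rm c}=\bar W\Sigma_{\rm c}\bar W'+S_{\rm c}.$$

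*Step 1: concentration.* The $j$th column of $Y$ is $y_j=\theta_j+\xi_j$, where $\theta_j$ is the $j$th column of $\Theta$. The $\xi_j$ are independent and centered, with ${\rm E}|\xi_j|^4\le Cm^2$. So the expected squared Frobenius norm of $y_jy_j'-{\rm E}y_jy_j'$ is at most $C(m|\theta_j|^2+m^2)$.

Summing over the controls shows that $\hat\Omega_{\rm c}-{\rm E}\hat\Omega_{\rm c}$ has expected squared Frobenius norm at most $C\{{\rm tr}(S_{\rm c})+1\}/n_{\rm c}$. The bias has norm $\|{\rm E}\hat\Omega_{\rm c}-\Omega_{\rm c}\|\le\sqrt L/m\le\sqrt L\,\nu$. The same argument applies to $\hat\Omega$.

By Markov's inequality, for large $m$ there is an event of probability at least $1-\eta$ on which
$$\hat\Omega-\Omega=O(\nu),\quad\hat\Omega_{\rm c}-\Omega_{\rm c}=O(\nu),\quad\|\alpha\alpha'/n-I\|\le\tfrac12,\quad\epsilon=O(\sqrt n).$$
The rest of the proof is deterministic on this event.

*Step 2: matrices near $U$.* By (III) and (IV), for large $m$,
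$$\|P\hat\Omega P-P\bar W\bar W'P\|\le L\delta^2+C\nu\le1/(4L).$$
Thus $P\hat\Omega P$ has $k_0$ eigenvalues of at least $3/(4L)$, and the others are at most $1/(4L)$. It follows that $\hat k=k_0$ and $U'\bar W\bar W'U\ge I/(2L)$.

Let $\|H-U\|\le\delta$, and put $B=\bar W'H$ and $\ell(H)=\|S^{1/2}H\|$. Then
$$\sigma_{k_0}(B)\ge(2L)^{-1/2}-\delta\sqrt L\ge0.45L^{-1/2}.$$
Since $H'\hat\Omega_{\rm c}H\ge B'\Sigma_{\rm c}B-C\nu I$, this matrix has a bounded inverse. So does $H'\hat\Omega H$. Furthermore,
$$\hat\Omega_{\rm c}H=\bar W\Sigma_{\rm c}B+O\{\ell(H)+\nu\},\qquad H'\hat\Omega_{\rm c}H=B'\Sigma_{\rm c}B+O\{\ell(H)+\nu\},$$
and the same holds for $\hat\Omega$ with $\Sigma_{\rm c}$ replaced by $I$. Therefore
$$\hat W_{\rm c}(H)\ \text{ and }\ \hat W_{\rm a}(H)\ \text{ both equal }\ \bar W(B')^{-1}+O\{\ell(H)+\nu\}.\tag{6}$$
We also have $H'Y=\sqrt m\,B'\alpha+O\{\sqrt{mn}\,\ell(H)+\sqrt n\}$, $\ \|W\alpha\|^2\ge mn/(2L)$, and $\nu\le m^{-1/2}$. Combining these with (6),
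$$q\{\hat W_{\rm c}(H)H'Y\}\le C\{\ell(H)+m^{-1/2}\}.\tag{7}$$

*Step 3: a small repair exists.* Let $P_{\mathcal Z}$ be the orthogonal projection onto $\mathcal Z$, and put $H_0=(I-P_{\mathcal Z})U$. Since $U=PU$, condition (IV) gives $\|H_0-U\|=\|P_{\mathcal Z}PU\|\le\delta$. Also $\ell(H_0)=0$. By (6), $H_0$ is feasible once $C_1$ is large enough. Fix such a $C_1$.

The feasible matrices within distance $\delta$ of $U$ form a nonempty compact set. So $\tilde U$ exists, and
$$\|\tilde U-U\|\le\delta,\qquad\|P_{\mathcal Z}\tilde U\|\le2\delta.\tag{8}$$

*Step 4: agreement removes the biology.* From now on let $H=\tilde U$. The matrix $\Lambda=(H'\hat\Omega H)^{-1}H'\hat\Omega_{\rm c}H$ is bounded, and
$$\hat\Omega_{\rm c}H-\hat\Omega H\Lambda=\{\hat W_{\rm c}(H)-\hat W_{\rm a}(H)\}H'\hat\Omega_{\rm c}H=O(\nu).\tag{9}$$
By Step 1, this implies
$$\bar W(\Sigma_{\rm c}B-B\Lambda)+S_{\rm c}H-SH\Lambda=O(\nu).\tag{10}$$
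Multiply (10) on the left by $H_0'$. This annihilates $S$ and $S_{\rm c}$, while $H_0'\bar W$ has a bounded inverse by Step 2. Hence $\Sigma_{\rm c}B-B\Lambda=O(\nu)$. Substituting back into (10), and writing $\Gamma=HB^{-1}$, we obtain
$$S_{\rm c}\Gamma-S\Gamma\Sigma_{\rm c}=O(\nu).$$

Let $x$ be a unit eigenvector of $\Sigma_{\rm c}$ with eigenvalue $\rho$. Put $h=\Gamma x$ and $D=\rho S-S_{\rm c}$. Then $|Dh|\le C\nu$. The range of $D$ lies in $\mathcal Z$, and $D\ge(\Delta/L)S$ by (II) and (V). The Cauchy–Schwarz inequality gives
$$(\Delta/L)\,h'Sh\le h'Dh=(P_{\mathcal Z}h)'Dh\le C\nu|P_{\mathcal Z}h|.\tag{11}$$

We now read off the three terms in (2).

- By (8), $|P_{\mathcal Z}h|\le C\delta$. With $\|S\|\le L$, this gives $h'Sh\le C\delta^2$.
- Inserting the same bound in (11) gives $h'Sh\le C\delta\zeta$.
- By (VI), $|P_{\mathcal Z}h|^2\le h'Sh/\omega$. Inserting this in (11) gives $h'Sh\le C\zeta^2/\omega$.

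Sum over an orthonormal eigenbasis of $\Sigma_{\rm c}$, and use $H=\Gamma B$. This gives $\ell(\tilde U)^2\le C\min\{\delta^2,\delta\zeta,\zeta^2/\omega\}$, and (7) completes the proof. ∎

**Note on computation.** Step 4 uses only (8) and the bound $\hat\Omega_{\rm c}H-\hat\Omega H\Lambda=O(\nu)$ for some bounded $\Lambda$. The matrix $H_0$ satisfies this bound with $\Lambda_0=B_0^{-1}\Sigma_{\rm c}B_0$, where $B_0=\bar W'H_0$.

We may therefore let $\Lambda$ range over a $\nu$-net of a ball whose radius depends only on $L$. For each $\Lambda$, minimize $\|H-U\|$ subject to the convex constraint $\|\hat\Omega_{\rm c}H-\hat\Omega H\Lambda\|\le\tau$, and keep the closest solution. The net has $O(\nu^{-k_0^2})$ points. If $\Sigma_{\rm c}=I$, then $\Lambda_0=I$ and no search is needed.

### Proof of Theorem 3

All models below have $k_0=1$, $\mu=0$, and standard normal $\alpha$ and $\epsilon$. Let $w$ be a unit vector in the range of $P$. It suffices to treat the two terms of $\mathcal R$ separately.

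*Step 1: the term $1/m$.* Take $\Theta=0$ and $W=\sqrt m\,w$. Given the data, $\alpha$ is normal with covariance $I_n/(1+m)$. By Anderson's inequality, $|w'\hat A/\sqrt m-\alpha|^2\ge n/(4m)$ with probability tending to one, uniformly over estimators. Since $|\alpha|^2\le2n$ with probability tending to one, this gives $q^2\ge1/(8m)$.

*Step 2: the number of biological factors.* Let $R$ be the minimum in (2), and assume $\delta>0$. Put
$$p=\max\{1,\lfloor\min(\delta/\zeta,\,1/\omega)\rfloor\},\qquad r^2=c_0\min(p\zeta^2,\ \delta^2/p),$$
where $c_0\le1$ will be chosen below. Considering $\delta<\zeta$ and $\delta\ge\zeta$ separately shows that $r^2\ge c_0R/2$. Also $p\le\sqrt{n_{\rm c}}$ and $p\omega\le1$.

If $p\ge m-d$, then $R\le2\delta^2/p\le2L/m$, and Step 1 suffices. Otherwise choose an $m\times p$ matrix $Z$ with orthonormal columns such that $PZ=0$ and $1_m'Z=0$.

*Step 3: a prior.* Let $u$ be uniform on $\{\pm r/\sqrt p\}^p$. Let $g=C_0\sqrt{p/n_{\rm c}}$, with $C_0$ an absolute constant. For large $m$ we have $g\le1/10$. There are two cases.

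If $\Delta\le1/8$, put $\chi=\sqrt{1-r^2}$ and $v=1-2\Delta-2g\ge1/2$, and use the orthogonal matrix
$$T_u=\begin{pmatrix}\chi&u'\\-u&I_p-uu'/(1+\chi)\end{pmatrix}.$$
If $\Delta>1/8$, put $\chi=1$ and $v=0$, and use
$$T_u=\begin{pmatrix}1&u'\\0&I_p\end{pmatrix}.$$
In both cases $\chi^2\ge0.99$, and the first row of $T_u^{-1}$ is $(\chi,-u')$.

Draw the columns of a $p\times n$ matrix $\beta$ independently, from $N(0,vI)$ for controls and from $N(0,I)$ for the other genes. With $t=\sqrt{3/p}$, define
$$(W\ \ X)=\sqrt m\,(w\ \ tZ)\,T_u,\qquad\Theta=X\beta.$$

We check that this model belongs to the class with probability at least $0.99$. First, $|PW|^2=m\chi^2$ and $|W|^2\le m(1+3r^2)$. For any $x\in\mathbb R^p$,
$$|PXx|\le\sqrt m\,r|x|,\qquad|Xx|\ge\sqrt m\,t\chi|x|.$$
Since $r\le\delta/\sqrt p$, condition (IV) holds.

Let $\Phi_{\rm c}$, $\Phi_{\rm d}$ and $\Phi$ be the averages of $\beta_j\beta_j'$ over the controls, the other genes and all genes. For a suitable $C_0$, with probability at least $0.99$,
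$$\|\Phi_{\rm d}-I\|\le g,\qquad\|\Phi_{\rm c}-vI\|\le vg.$$
On this event $0.45I\le\Phi\le1.1I$. As $S=X\Phi X'/m$, we get ${\rm tr}(S)\le1.1(r^2+3)\le L$. The nonzero eigenvalues of $S$ are at least $0.45t^2\chi^2\ge1/p\ge\omega$.

Condition (V) is immediate when $v=0$. In the other case, $v(1+g)\le(1-2\Delta)(1-g)$, so $\Phi_{\rm c}\le(1-2\Delta)\Phi_{\rm d}$. Hence
$$\Phi-\Phi_{\rm c}=(1-n_{\rm c}/n)(\Phi_{\rm d}-\Phi_{\rm c})\ge\Delta\Phi_{\rm d}\ge\Delta\Phi,$$
which gives (V).

*Step 4: $u$ cannot be learned.* Put $G=T_u\binom{\alpha}{\beta}$. The uncentered data are $\sqrt m(w\ \ tZ)G+\epsilon$, so their conditional law given $G$ does not involve $u$. We may therefore reveal $G$ to the statistician.

Let $u$ and $\bar u$ differ in one coordinate, so that $|u-\bar u|^2=4r^2/p$. We bound the Kullback–Leibler divergence between the two laws of $G$.

If $\Delta\le1/8$, the non-control columns of $G$ are standard normal under both laws. The control columns have covariance $vI+(1-v)a_ua_u'$, where $a_u=(\chi,-u')'$ is a unit vector. The divergence is
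$$n_{\rm c}\frac{(1-v)^2}{2v}\{1-(a_u'a_{\bar u})^2\}\le32\,n_{\rm c}(\Delta^2+g^2)\frac{r^2}p\le32c_0(1+C_0^2).$$

If $\Delta>1/8$, the control columns have the same law under $u$ and $\bar u$. The other columns form a normal linear regression with coefficient $u$. The divergence is at most
$$n|u-\bar u|^2/2\le2c_0n\zeta^2\le128c_0L.$$

Choose $c_0$ so that both bounds are at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. As in Assouad's lemma (Tsybakov 2009), any estimate $\hat u$ in the cube gets each sign wrong with probability at least $1/4$. The number of wrong signs thus has mean at least $p/4$ and is at most $p$. It is therefore at least $p/8$ with probability at least $1/7$, which means
$$\Pr\{|\hat u-u|^2\ge r^2/2\}\ge1/7.\tag{12}$$

*Step 5: reduction to $u$.* Let $G_1$ be the first row of $G$, and let $G_2$ hold the other rows. Then
$$w'W\alpha/\sqrt m=\chi\alpha=\chi^2G_1-\chi u'G_2.$$
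Given $\hat A$, let $\hat u$ be the point of the cube for which this expression is closest to $w'\hat A/\sqrt m$. The triangle inequality gives
$$|w'(\hat A-W\alpha)|\ge\tfrac12\chi\sqrt m\,|(\hat u-u)'G_2|.$$

In both cases the non-control columns of $G_2$ are standard normal. So for large $m$, with probability at least $0.98$, we have $\sigma_p(G_2)\ge\sqrt n/2$ and $\|W\alpha\|\le2\sqrt{mn}$. On that event, $q(\hat A)\ge\chi|\hat u-u|/8$.

Combining this with (12) and Step 3, the model lies in the class and $q(\hat A)\ge r/12$, with joint probability at least $1/7-0.03>1/10$. Conditioning on $(u,\beta)$, some fixed model in the class has $\Pr\{q(\hat A)\ge r/12\}\ge1/10$. Since $r^2\ge c_0R/2$, the proof is complete. ∎
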